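\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\CSPD}{\textbf{CSPD}}
\newcommand{\gCSPD}{\textbf{g-CSPD}}
\DeclareMathOperator{\Quantile}{Quantile}

\title{A Short Proof of the Convergence Rate of Conformal Prediction\\ Under Generalized Covariate Shift with Posterior Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled data from a target population are scarce, it is natural to calibrate a conformal classifier on those data together with a larger sample from a related source. \citet{wang2025} proposed such a classifier, and their main theorem gives the rate at which its confidence sets approach the oracle sets. The difficulty is that every calibration weight is a sum over permutations and depends on the whole sample. In this article, we give a short, self-contained proof of the theorem. Once the test point is given the largest possible likelihood ratio, the position of the threshold is controlled by the conditional expectation of a sum of independent variables, and the inequalities of Markov and Jensen suffice. The argument holds for all test points at once. It replaces a weighted empirical distribution inequality whose hypotheses the weights do not meet. We also prove the accompanying coverage guarantee, after a necessary correction to its statement.
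\end{abstract}

\section{INTRODUCTION}

A classifier is often needed for a population in which few labels have been collected, while many are available from a related population. Transfer learning makes use of both samples by assuming a relation between the source distribution $P$ and the target distribution $Q$. One such relation is \textit{covariate shift with posterior drift} (\CSPD), due to \citet{scott2019}. It lets the feature distribution change, and lets the posterior class probabilities change through an increasing transformation.

Conformal prediction \citep{vovk2005} expresses the uncertainty of a classifier through a set of labels that contains the true one with a prescribed probability. \citet{tibshirani2019} showed how likelihood ratio weights preserve this guarantee when the data are not identically distributed. \citet{wang2025} used such weights to pool source and target calibration data, under \CSPD{} and a generalization called \gCSPD. Their Theorem~1 is a coverage guarantee, obtained from a lemma of \citet{tibshirani2019}. Their Theorem~2, which we regard as the main theorem, is a convergence rate in terms of the pooled sample size. Related bounds are known without distribution shift \citep{lei2014,sadinle2019} and for calibration on source data alone \citep{pournaderixiang2026,pournaderi2026}. For pooled calibration, we know of no proof other than the original one.

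\textbf{Contributions.} We prove Theorem~2 of \citet{wang2025} at full strength without invoking any external result. The proof consists of a symmetry identity, a formula for the weights, and one tail bound applied to two fixed sets. It also closes a gap in the original argument, which applies an inequality for nonrandom weights to random ones. Theorem~1 of that article is false as printed, because of a misplaced point mass and a strict inequality. We derive its corrected form from the same symmetry identity. Our two theorems are numbered as theirs are.

\section{BACKGROUND}

\subsection{Notations and Settings}

Fix a class $j$ and a level $\alpha\in(0,1)$. Let $P_j$ and $Q_j$ be the source and target distributions of the feature $X$ given $Y=j$. Write $\eta(x)=P(Y=j\mid X=x)$, and let $\hat\eta$ be an estimate of $\eta$ computed from $m$ source observations that are independent of the calibration and test data.

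We condition throughout on the labels of the calibration data. The class $j$ calibration points $X_1,\dots,X_n$ are then independent. Those indexed by a fixed set $I_0$ of size $q$ follow $Q_j$, and the other $n-q$ follow $P_j$. Our $n$ is the $n_j$ of \citet{wang2025}. The test point is independent of these points and has index $T=n+1$.

We assume $Q_j\ll P_j$. Let $W\in[1,\infty]$ be the essential supremum of $w=dQ_j/dP_j$, and take a finite version of $w$ with $0\le w\le W$ everywhere. Put
\[
w_i=w(X_i),\qquad w_I=\prod_{i\in I}w_i,\qquad \nu=q+\frac{n-q}{W}.
\]
The letter $I$ always ranges over the subsets of $\{1,\dots,n\}$ of size $q$, and $J$ over the subsets of $\{1,\dots,n+1\}$ of size $q+1$. We work on the almost sure event $w_{I_0}>0$. For a probability measure $\mu$ on $[-\infty,\infty]$, let $\Quantile(\alpha;\mu)=\inf\{v:\mu([-\infty,v])\ge\alpha\}$. A point mass at $v$ is written $\delta_v$.

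\subsection{Weighted Conformal Classification with Source and Target Samples}

Let $J_0=I_0\cup\{T\}$. \citet{wang2025} give the point $i\le n+1$ the weight
\begin{equation}\label{weight}
\tilde w_i=\frac{\sum_{\sigma:\sigma(T)=i}w_{\sigma(J_0)}}{\sum_\sigma w_{\sigma(J_0)}}
=\frac{\sum_{J\ni i}w_J}{(q+1)\sum_J w_J},
\end{equation}
where $\sigma$ runs over the permutations of $\{1,\dots,n+1\}$. The second equality holds because each pair $(J,i)$ with $i\in J$ equals $(\sigma(J_0),\sigma(T))$ for exactly $q!\,(n-q)!$ permutations. The weights sum to one. At the test point $X_T=x$, their threshold is
\begin{equation}\label{threshold}
\hat t(x)=\Quantile\Bigl(\alpha;\ \sum_{i=1}^n\tilde w_i\delta_{\hat\eta(X_i)}+\tilde w_T\delta_{\infty}\Bigr),
\end{equation}
and class $j$ enters the prediction set when $\hat\eta(x)>\hat t(x)$.

The purpose of \CSPD{} and \gCSPD{} is to make an upper level set of $\eta$ also an upper level set of the target posterior. This motivates the score $\hat\eta$, but none of our proofs needs either assumption.

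\subsection{Earlier Analyses of the Threshold}

The original proof of the rate follows \citet{lei2014}. It first bounds the error of a weighted empirical distribution function uniformly over all cutoffs, by citing Proposition~3.1 of \citet{chen2019}. That proposition concerns nonrandom weights, whereas each $\tilde w_i$ is a function of the entire sample. The step therefore needs a further argument, which is not given there.

When $q=0$, the weights are proportional to the independent variables $w_i$. For this case, \citet{pournaderixiang2026} proved a uniform bound. \citet{pournaderi2026}, in the work closest to ours, observed that uniformity is unnecessary: one fixes a population quantile, as in \citet{vovk2012}, and clears the common denominator of the weights to obtain an independent sum. We borrow this device, as well as the final margin argument of \citet{lei2014}.

Two obstacles remain in the present setting. First, when $0<q<n$, clearing the denominator leaves a sum of dependent terms. Second, we must bound the threshold from both sides, while the test point changes every weight. The next section removes both.

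\section{METHODOLOGY}

\subsection{Averaging over the Possible Target Samples}

Let $g_I$ be obtained by applying one fixed measurable function to the pair of unordered samples $\{X_i\}_{i\in I}$ and $\{X_i\}_{i\notin I}$, with repetitions counted. Define
\[
\avg g=\frac{\sum_I w_Ig_I}{\sum_I w_I},
\]
with value $0$ if the denominator vanishes. One may think of $\avg g$ as the conditional mean of $g_{I_0}$ after forgetting which points came from the target.

\begin{lemma}\label{lem:avg}
If $g\ge0$, then $\E\avg g=\E g_{I_0}$.
\end{lemma}

Appendix~\ref{app:proofs} contains the proofs. Lemma~\ref{lem:avg} is a two-sample form of the weighted exchangeability calculation of \citet{tibshirani2019}; see also \citet{bordino2025}. Applied to all $n+1$ points, it gives coverage.

\begin{theorem}\label{thm:cov}
Let $\hat t^-(x)$ be defined by \eqref{threshold} with $\delta_{-\infty}$ in place of $\delta_\infty$. Then
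\[
\Prob\bigl(\hat\eta(X_T)\ge\hat t^-(X_T)\mid Y_T=j\bigr)\ge1-\alpha
\]
for a test pair $(X_T,Y_T)\sim Q$. If $Q_j\ll P_j$ for every class, the set of classes that pass their respective tests $\hat\eta\ge\hat t^-$ contains $Y_T$ with probability at least $1-\alpha$.
\end{theorem}

Appendix~\ref{app:cov} shows that the guarantee fails with $\delta_\infty$, and also with a strict inequality. The argument for Theorem~\ref{thm:cov} is essentially that of \citet{tibshirani2019}, and it is not needed for the rate.

\subsection{The Structure of the Weights}

For the rate, we apply Lemma~\ref{lem:avg} to the $n$ calibration points only. The test point $x$ enters \eqref{weight} through the single number $z=w(x)$, which we treat as a free parameter. For $i\le n$, let
\[
u_i(I)=\begin{cases}1,& i\in I,\\ w_i/z,& i\notin I.\end{cases}
\]

\begin{lemma}\label{lem:weights}
For $z>0$ and $i\le n$, we have $\tilde w_T>0$ and $\tilde w_i=\tilde w_T\avg{u_i}$. Moreover, $\tilde w_i$ is a nonincreasing function of $z$.
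\end{lemma}

We define the weights at $z=0$ and $z=\infty$ as limits, which agrees with \eqref{weight} whenever that formula is defined. The identity and the positivity of $\tilde w_T$ persist at $z=\infty$, where $w_i/z=0$ and $\tilde w_T=1/(q+1)$.

The numbers $(q+1)\tilde w_i$ are the inclusion probabilities of conditional Poisson sampling \citep{hajek1964}. The two parts of Lemma~\ref{lem:weights} are variants of the recursion and the monotonicity known for that design; see \citet{chen1994} and \citet[Lemma~5]{ruetz2022}.

\subsection{A Tail Bound for a Fixed Set}

For a measurable set $L$, define
\[
M(L)=\sup_x\Bigl\{\tilde w_T+\sum_{i=1}^n\tilde w_i\one_L(X_i)\Bigr\}.
\]
This is the largest weight that $L$ can receive over all test points $x$, when the weight of the test point is always counted.

\begin{lemma}\label{lem:tail}
Let $0<\epsilon\le\gamma\le1$, and let $L$ be a nonrandom set with $Q_j(L)\le\gamma-\epsilon$. Then
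\[
\Prob\bigl(M(L)\ge\gamma\bigr)\le2e^{-\nu\epsilon^2/4}.
\]
\end{lemma}

This lemma is the new step. Monotonicity reduces it to $z=W$, where every $u_i$ lies in $[0,1]$. All dependence between the points is then contained in the average $\avg{\cdot}$, which Jensen's inequality and Lemma~\ref{lem:avg} remove. Passing an exponential bound through a conditional expectation in this way goes back to \citet{hoeffding1963}.

\section{ASYMPTOTIC PROPERTIES}

Let $G(v)=Q_j(\eta\le v)$ and $t=\inf\{v:G(v)\ge\alpha\}$.\footnote{This is the definition $t_{j,\alpha}=G_j^{-1}(\alpha)$ in the proof of \citet{wang2025}, and it is the one that matches \eqref{threshold}. A few other formulas in that article interchange $\alpha$ and $1-\alpha$.} The oracle confidence set for class $j$ and its estimate are
\[
C=\{x:\eta(x)\ge t\},\qquad \hat C=\{x:\hat\eta(x)\ge\hat t\,\}.
\]
Here $\hat t$ may be computed once, at an arbitrary test point, or recomputed as $\hat t(x)$ at each $x$. Our result covers both choices. The assumptions of \citet{wang2025} are as follows.

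\medskip
\noindent\textbf{(A)}. $\Prob(\|\hat\eta-\eta\|_\infty\ge\delta_m)\le\theta_m$.

\smallskip
\noindent\textbf{(B)}. For some $b_1,b_2,d_0,\lambda>0$, we have $b_1|d|^\lambda\le|G(t+d)-G(t)|\le b_2|d|^\lambda$ whenever $|d|\le d_0$.

\smallskip
\noindent\textbf{(C)}. For some constant $\kappa\ge1$, either $w\le\kappa$, or $\max_{i\le n+1}\tilde w_i\le\kappa\min_{i\le n+1}\tilde w_i$ almost surely.

\medskip
Assumption \textbf{(C)} includes both forms of their boundedness hypothesis. Their appendix states the theorem for bounded $w$. Their main text states it for bounded $\tilde w_i$, which their proof uses as $a<\tilde w_i<b$ with a fixed ratio $b/a$. The automatic bound $\tilde w_i\le1$ would not be enough, as Appendix~\ref{app:bdd} shows.

\begin{theorem}\label{thm:rate}
Assume $Q_j\ll P_j$, \textbf{(A)} and \textbf{(B)}. For each $r>0$ there is a constant $c_0$, depending only on $r,b_1,b_2,d_0,\lambda$, such that whenever $n\ge2$ and $\nu>0$, with probability at least $1-\theta_m-n^{-r}$,
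\begin{equation}\label{rate}
Q_j(\hat C\triangle C)\le c_0\Bigl\{\delta_m^\lambda+\Bigl(\frac{\log n}{\nu}\Bigr)^{1/2}\Bigr\}.
\end{equation}
If \textbf{(C)} also holds and $n\ge2\kappa$, then $\nu\ge n/(2\kappa)$. Hence, with the same probability and $c=c_0\sqrt{2\kappa}$,
\[
Q_j(\hat C\triangle C)\le c\Bigl\{\delta_m^\lambda+\Bigl(\frac{\log n}{n}\Bigr)^{1/2}\Bigr\}.
\]
\end{theorem}

The last bound is Theorem~2 of \citet{wang2025}, for their threshold exactly as printed and with no restriction on the proportions of source and target data. The proof applies unchanged to $\hat t^-$ and to a strict inequality in $\hat C$, so the classifier of Theorem~\ref{thm:cov} has the same rate. Inequality \eqref{rate} also quantifies the gain from pooling: in this bound, a target point counts as one observation and a source point as $1/W$ of an observation.

\section{CONCLUSION}

Up to a common factor, the permutation weights of pooled conformal calibration are conditional means of ordinary importance weights. This observation reduces the convergence rate of \citet{wang2025} to an exponential moment bound for a sum of independent variables. Neither uniform convergence over cutoffs nor a separate estimate of the test weight is required. As in the original theorem, the likelihood ratio is taken to be known. Estimated ratios and multiple sources are not treated here.

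\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:avg}}

The sample has density $w_{I_0}$ with respect to $P_j^n$. Relabeling the coordinates changes neither $P_j^n$ nor $\avg g$, so for every $I$,
\[
\E g_{I_0}=\int w_I\,g_I\,dP_j^n,\qquad \E\avg g=\int w_I\avg g\,dP_j^n.
\]
Sum both identities over $I$, and use $\sum_Iw_Ig_I=\sum_Iw_I\avg g$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

Condition on $\hat\eta$ and on $Y_T=j$. Put $V_i=\hat\eta(X_i)$ and $\tau=\Quantile(\alpha;\sum_{i\le n+1}\tilde w_i\delta_{V_i})$. Then $\hat t^-(X_T)\le\tau$, and by \eqref{weight}, $\tau$ is a symmetric function of the $n+1$ points. Apply Lemma~\ref{lem:avg} to these points, with target set $J_0$ and $g_J=(q+1)^{-1}\sum_{i\in J}\one\{V_i<\tau\}$. Permuting the target points does not change the joint law, so
\[
\Prob(V_T<\tau)=\E g_{J_0}=\E\avg g=\E\sum_{i\le n+1}\tilde w_i\one\{V_i<\tau\}\le\alpha.
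\]
This proves the first claim. Averaging over the classes proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

The sets $J$ containing $T$ are the sets $I\cup\{T\}$. Those containing $i$ are the sets $I\cup\{T\}$ with $i\in I$ and the sets $I\cup\{i\}$ with $i\notin I$. Hence
\[
\sum_{J\ni T}w_J=z\sum_Iw_I>0,\qquad \sum_{J\ni i}w_J=z\sum_Iw_I\,u_i(I),
\]
and \eqref{weight} gives $\tilde w_i=\tilde w_T\avg{u_i}$.

Next, let $e_k$ be the $k$th elementary symmetric polynomial in $(w_l)_{l\le n,\,l\ne i}$, with $e_0=1$ and $e_k=0$ for $k<0$ or $k\ge n$. Then $\sum_{J\ni i}w_J=w_i(e_q+ze_{q-1})$ and $\sum_{J\not\ni i}w_J=e_{q+1}+ze_q$. Therefore
\[
\frac{\partial\tilde w_i}{\partial z}=\frac{w_i\,(e_{q-1}e_{q+1}-e_q^2)}{(q+1)\bigl(\sum_Jw_J\bigr)^2}\le0.
\]
The last step is a weak form of Newton's inequality. To verify it, note that every monomial in either product has $q-k$ squared variables and $2k$ variables to the first power, for some $k$. Its coefficient is $\binom{2k}{k-1}$ in $e_{q-1}e_{q+1}$ and the larger number $\binom{2k}{k}$ in $e_q^2$. \qed

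\subsection{Proof of Lemma~\ref{lem:tail}}

The quantity maximized in $M(L)$ equals $1-\sum_{i\le n}\tilde w_i\one\{X_i\notin L\}$, so by Lemma~\ref{lem:weights} it is largest at $z=W$. Take $z=W$ from now on, and put
\[
H_I=\sum_{i=1}^nu_i(I)\bigl(\one_L(X_i)-\gamma\bigr).
\]
Since the weights sum to one, Lemma~\ref{lem:weights} gives $M(L)-\gamma\le\tilde w_T(1-\gamma+\avg H)$. Let $s=\epsilon/2$. By Markov's inequality, Jensen's inequality and Lemma~\ref{lem:avg},
\begin{equation}\label{transfer}
\Prob\bigl(M(L)\ge\gamma\bigr)\le\Prob\bigl(1+\avg H\ge0\bigr)\le e^s\,\E e^{s\avg H}\le e^s\,\E\avg{e^{sH}}=e^s\,\E e^{sH_{I_0}}.
\end{equation}

The summands $\xi_i$ of $H_{I_0}$ are independent and satisfy $|\xi_i|\le u_i(I_0)\le1$. Let $\rho_i=\E u_i(I_0)$. This is $1$ for a target point and $1/W$ for a source point, so $\sum_i\rho_i=\nu$. Because $w\,dP_j=dQ_j$, both kinds of point satisfy
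\[
\E\xi_i=\rho_i\bigl(Q_j(L)-\gamma\bigr)\le-\rho_i\epsilon,\qquad \E\xi_i^2\le\rho_i.
\]
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $\E e^{s\xi_i}\le1-\rho_i\epsilon^2/4\le e^{-\rho_i\epsilon^2/4}$. Multiply over $i$, and use $e^s<2$ in \eqref{transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Set
\[
\epsilon=2\sqrt{\log(4n^r)/\nu},\qquad h=(\epsilon/b_1)^{1/\lambda},\qquad d=h+2\delta_m.
\]
We show that $Q_j(\hat C\triangle C)\le\max(2b_2,d_0^{-\lambda})\,d^\lambda$ with the stated probability. This implies \eqref{rate}, because $d^\lambda\le2^\lambda\epsilon/b_1+4^\lambda\delta_m^\lambda$ and $\log(4n^r)\le(r+2)\log n$. If $d>d_0$, the bound exceeds one, so assume $d\le d_0$.

By \textbf{(B)}, $G$ is continuous at $t$, and so $G(t)=\alpha$. By \textbf{(B)} again, the sets $L_-=\{\eta\le t-h\}$ and $L_+=\{\eta>t+h\}$ satisfy $Q_j(L_-)\le\alpha-\epsilon$ and $Q_j(L_+)\le1-\alpha-\epsilon$. Lemma~\ref{lem:tail} and \textbf{(A)} show that, with probability at least $1-\theta_m-n^{-r}$,
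\[
M(L_-)<\alpha,\qquad M(L_+)<1-\alpha,\qquad\|\hat\eta-\eta\|_\infty<\delta_m.
\]
On this event, a calibration point with score at most $t-h-\delta_m$ lies in $L_-$, and one with score above $t+h+\delta_m$ lies in $L_+$. The measure in \eqref{threshold} thus gives mass less than $\alpha$ to the first range of scores and less than $1-\alpha$ to the second, wherever the test mass is placed. Hence $|\hat t(x)-t|\le h+\delta_m$ for every $x$. It follows that $\hat\eta-\hat t$ and $\eta-t$ have the same strict sign wherever $|\eta-t|\ge d$, and so
\[
Q_j(\hat C\triangle C)\le Q_j(|\eta-t|<d)\le G(t+d)-G(t-d)\le2b_2d^\lambda.
\]

It remains to bound $\nu$ under \textbf{(C)}. If $w\le\kappa$, then $\nu\ge n/\kappa$. In the other case, $1/\tilde w_T\ge(n+1)/\kappa$ almost surely. The value $z=w(X_T)$ is independent of the calibration points and has essential supremum $W$, so by continuity this inequality also holds at $z=W$. There, $1/\tilde w_T=1+\avg{\sum_iu_i}$ by Lemma~\ref{lem:weights}, and its mean is $1+\nu$ by Lemma~\ref{lem:avg}. Thus $\nu\ge(n+1)/\kappa-1\ge n/(2\kappa)$ when $n\ge2\kappa$. \qed

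\section{TWO EXAMPLES}

These examples explain the wording of the theorems. The proofs do not use them.

\subsection{The Coverage Statement Needs Correction}\label{app:cov}

Let $P=Q$, so that \CSPD{} holds and every weight is $1/(n+1)$. If the scores have a continuous distribution, the rank of the test score is uniform. The threshold \eqref{threshold} then has class-conditional coverage exactly
\[
1-\frac{\lceil\alpha(n+1)\rceil}{n+1}.
\]
For $n=10$ and $\alpha=0.1$, this is $9/11$. For irrational $\alpha$, it is below $1-\alpha$ for every $n$, so marginal coverage fails as well. The cause is that the point mass at $\infty$ must move to $-\infty$ when the scores in the lemma of \citet{tibshirani2019} are negated.

The weak inequality is needed too. If $\hat\eta$ is constant and $\alpha>1/(n+1)$, then $\hat t^-=\hat\eta$, and the strict rule never includes the class.

\subsection{The Rate Needs a Boundedness Assumption}\label{app:bdd}

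Take two classes on $(0,1)$, with posterior $\eta(x)=(1+x)/3$ for class $j$ in both domains. Choose the feature distributions so that $Q_j$ is uniform and $P_j$ has density $3x^2$. Let $q=0$ and $\hat\eta=\eta$. Then \CSPD{} holds, \textbf{(B)} holds with $\lambda=1$, and \textbf{(A)} holds with $\theta_m=0$ and $\delta_m=1/m$. Also, $\tilde w_i$ is proportional to $w_i=1/(3X_i^2)$.

Let $X_T\sim Q_j$. The events $X_1\le1/n$, $\sum_{i=2}^nw_i\le2n$ and $X_T\ge1/2$ are independent. By Markov's inequality for the second, they occur together with probability at least $n^{-3}/4$. When they do and $n$ is large, $\tilde w_1>\alpha$, so $\hat t(X_T)\le\eta(X_1)$. Then $\hat C\supseteq[1/n,1)$ while $C=[\alpha,1)$, which gives $Q_j(\hat C\triangle C)\ge\alpha-1/n$. The rate therefore fails for $r=4$, although every $\tilde w_i$ is at most one.

\end{document}
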